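# APPROXIMATING LOW-RANK NETWORKS BY MIXED MEMBERSHIPS

Claude

*Autonomous unpublished manuscript*

Consider an undirected network whose expected adjacency matrix $\Omega$ is non-negative, has rank $K$, and is otherwise arbitrary. We ask how many communities a Degree Corrected Mixed Membership (DCMM) model needs in order to reproduce $\Omega$ up to a small fixed relative error in Frobenius norm. A covering argument gives $\exp(O(K))$.

We show that the worst-case answer is $\exp(\Theta(\sqrt K))$, and that it is linear in $K$ for well-conditioned networks. More precisely, let $\kappa\in[1,\sqrt K]$ be the ratio of the top eigenvalue of $\Omega$ to the root mean square of its $K$ eigenvalues. Then $K\exp(O(\kappa\log 2\kappa))$ communities always suffice, and some networks require $cK\exp(c\kappa)$. The bounds do not involve the number of nodes.

The upper bounds rest on a dichotomy. A non-negative matrix either is close to rank two, or can be cut in two so that its nuclear norm drops in proportion to the entropy of the cut.

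We also give a polynomial-time algorithm that turns any rank-$K$ estimate of a well-conditioned $\Omega$ into a DCMM with $O(K)$ communities. It requires neither pure nodes nor a simplex structure.

## 1. Introduction

Jin, Ke and Luo [14] introduced the DCMM model and showed that its memberships can be read off a simplex formed by ratios of eigenvectors. They argued that mixed memberships describe a network with fewer communities than a partition does. They also noted that real networks follow the model only approximately, and that a richer model might be needed.

This raises the question of how much is assumed when one adopts the DCMM. The natural larger class consists of all non-negative matrices of low rank (see [20]). Its members have eigenvectors, but they need not have communities, and their eigenvector ratios can fill a ball instead of a simplex.

Jin [13] and Jin, Ke and Sui [15] study when a rank-$K$ model is exactly a DCMM with $K$ communities. This cannot always hold, even with many more communities, since there are $n\times n$ non-negative matrices of rank three that need $\sqrt{2n}$ non-negative factors [11].

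We therefore allow a small error and count the communities. The contributions are as follows.

- **Upper bounds.** Every rank-$K$ network is close to a DCMM with $\exp(O(\sqrt K))$ communities, and $O(K)$ suffice when the condition number is bounded. Equivalently, these are bounds on the approximate non-negative rank of an arbitrary non-negative matrix.
- **Optimality.** The exponent $\sqrt K$ cannot be improved, and a linear bound holds uniformly only for bounded condition numbers. Models without mixing satisfy neither bound.
- **Computation.** In the well-conditioned case, a DCMM with $O(K)$ communities can be fitted to the observed network in polynomial time.

### 1.1. The DCMM model and the number of communities

Let $A\in\mathbb R^{n,n}$ be the adjacency matrix, and let $\Omega\ne0$ be a symmetric non-negative matrix that agrees with $E[A]$ off the diagonal. A *DCMM matrix with $N$ communities* has the form
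$$\tilde\Omega=\Theta\Pi P\Pi'\Theta. \tag{1.1}$$
Here $\Theta$ is diagonal and non-negative, each row of $\Pi\in\mathbb R^{n,N}$ is a Probability Mass Function (PMF), and $P\in\mathbb R^{N,N}$ is symmetric and non-negative. When every row of $\Pi$ is degenerate, (1.1) is the Degree Corrected Block Model (DCBM) [16].

**Definition 1.1.** For $0<\eta<1$, let $N(\Omega,\eta)$ be the least $N$ such that some DCMM matrix with $N$ communities satisfies $\|\tilde\Omega-\Omega\|_F<\eta\|\Omega\|_F$.

For $\Omega$ of rank at most $K$, define the *condition number*
$$\kappa(\Omega)=\sqrt K\,\|\Omega\|/\|\Omega\|_F. \tag{1.2}$$
Always $1\le\kappa(\Omega)\le\sqrt K$. If $\Omega$ has $K$ nonzero eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_K|$, then also $\kappa(\Omega)\le|\lambda_1/\lambda_K|$.

Write $\mathrm{rank}_+(B)$ for the least number of non-negative rank-one matrices that sum to $B$. A matrix of the form (1.1) has $\mathrm{rank}_+\le N$. Conversely, suppose $B=U_1U_2'$ with non-negative $U_1,U_2\in\mathbb R^{n,N}$. Then
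$$\frac{B+B'}2=[U_1,U_2]\begin{pmatrix}0&I/2\\ I/2&0\end{pmatrix}[U_1,U_2]' \tag{1.3}$$
is a DCMM matrix with $2N$ communities, and it is at least as close to $\Omega$ as $B$ is. So it suffices to study $\mathrm{rank}_+$.

**Remark.** In [14], $\Theta$ is positive and $P$ is non-singular and irreducible with unit diagonal. An arbitrarily small perturbation followed by a rescaling achieves this, so $N(\Omega,\eta)$ is unaffected. We read the entries of (1.1) as expected edge counts, as in [16]. If those of $\Omega$ are probabilities, capping $\tilde\Omega$ at 1 only reduces the error.

### 1.2. Stable matrices

Suppose first that $\Omega$ is known. We will cut it into submatrices that are nearly of rank one. By Perron's theorem, the best rank-one approximation of each piece can be taken non-negative, so each piece costs two communities. Progress is measured by the nuclear norm $\|\cdot\|_*$, and each cut is charged its entropy.

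Let $h$ be the binary entropy function, and let $M_S$ consist of the rows of $M$ indexed by $S$.

**Definition 1.2.** Let $p$ and $q$ be strictly positive PMFs on the rows and columns of $M$. We call $(M,p,q)$ *$\epsilon$-stable* if every set $S$ of rows satisfies
$$\|M\|_*-\sqrt{p(S)}\,\|M_S\|_*-\sqrt{p(S^c)}\,\|M_{S^c}\|_*\le\epsilon\,h(p(S)), \tag{1.4}$$
and the same holds for sets of columns with $q$ in place of $p$.

The left side of (1.4) is never negative; see (5.1). The next theorem is proved in Section 5.

**Theorem 1.1.** *If $M$ is non-negative and $(M,p,q)$ is $\epsilon$-stable, then the singular values of $M$ satisfy*
$$\sum_{k\ge3}\sigma_k^2\le450\,\epsilon\,\sigma_1.$$

The rank does not appear here. It enters our bounds through $\|\Omega\|_*\le\sqrt K\|\Omega\|_F$, which limits the total entropy of all profitable cuts.

### 1.3. A fitting algorithm

Now suppose we only have an estimate $\hat\Omega$ of rank at most $K$, such as the best rank-$K$ approximation of $A$. There may be no vertices to hunt for, so we use randomly chosen landmark nodes instead. Input: $\hat\Omega$, $K$ and an integer $s\ge2$.

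- **PCA step.** Find $V\in\mathbb R^{n,K}$ with orthonormal columns and $\hat\Omega=\hat\Omega VV'$. Let $v_j'$ and $\hat a_i'$ be the rows of $V$ and $\hat\Omega V$. Put $\beta_j=\|v_j\|$ and $y_j=v_j/\beta_j$, with $y_j=0$ if $\beta_j=0$.

- **Landmark step.** Draw nodes $z_1,\dots,z_{Ks}$ independently with $P(z_t=j)=\beta_j^2/K$, and put $g_t=y_{z_t}$. Let $L_j=\{t:|g_t'y_j|\ge1/s\}$. Call column $j$ *retained* if $|L_j|\le s^4$.

- **Weight step.** For each $i$, let $w_i$ minimize the convex function
$$J_i(w)=\Big\|\hat a_i-\sum_tw(t)g_t\Big\|^2+\|w\|_1^2/s \tag{1.5}$$
over $w\ge0$. Put $\rho_i=\|w_i\|_1$. Draw $t_{i1},\dots,t_{is}$ independently from $w_i/\rho_i$, or arbitrarily if $\rho_i=0$.

- **Coloring step.** Give each $t$ an independent uniform color $\chi(t)\in\{1,\dots,s^9\}$. Row $i$ has the *pattern* $\omega_i=(\chi(t_{i1}),\dots,\chi(t_{is}))$. For a pattern $\omega$ and a retained $j$, let $t(\omega,j)$ be the smallest element of $L_j$ whose color occurs in $\omega$, if there is one. Let $f(\omega,j)$ be the truncation to $[0,1]$ of
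$$\frac1s\sum_{\ell=1}^s\ \sum_{t\in L_j:\,\chi(t)=\omega(\ell)}g_t'y_j-\frac1s .$$

Set $B(i,j)=0$ if $j$ is not retained, and otherwise
$$B(i,j)=\sum_{\omega,t}\Big[\rho_i1\{\omega_i=\omega,\ t\in\{t_{i1},\dots,t_{is}\}\}\Big]\Big[\beta_jf(\omega,j)1\{t(\omega,j)=t\}\Big]. \tag{1.6}$$
The output is $\tilde\Omega=(B+B')/2$. At most $ns$ pairs $(\omega,t)$ contribute to $B$, so the running time is polynomial in $n$ and $s$.

### 1.4. Main results

Throughout, $C$ and $c$ are positive absolute constants.

**Theorem 1.2.** *Let $\Omega\neq0$ be symmetric and non-negative with rank at most $K$, and let $\kappa=\kappa(\Omega)$. For $0<\eta<1$, put $C_\eta=C\eta^{-2}\log(2/\eta)$. Then*

- (a) $N(\Omega,\eta)\le\exp(C_\eta\sqrt K)$;
- (b) $N(\Om,\eta)\le K\exp\big(C_\eta\,\kappa\log(2\kappa/\eta)\big)$.

*For a rectangular non-negative $\Omega$, the same bounds hold for the least $\mathrm{rank}_+(B)$ subject to $\|B-\Omega\|_F<\eta\|\Omega\|_F$.*

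**Theorem 1.3.** *For every $K$ and every $1\le\kappa\le\sqrt K$, there are an $n$ and a non-negative positive semi-definite $\Omega\in\mathbb R^{n,n}$ of rank at most $K$ such that $\kappa(\Omega)\le\kappa$ and*
$$N(\Omega,0.01)\ge cK\exp(c\kappa).$$

Fix $\eta\le0.01$. Let $N^*(K,\kappa)$ be the largest value of $N(\Omega,\eta)$ over all $n$ and all $\Omega$ of rank at most $K$ with $\kappa(\Omega)\le\kappa$. As $K\to\infty$, the two theorems give
$$\log N^*(K,\sqrt K)\asymp\sqrt K,\qquad\qquad N^*(K,\kappa)=O(K)\iff\kappa=O(1).$$
Between these extremes, they determine the order of $\log(N^*/K)$ up to a factor $\log\kappa$.

The next result places no condition on the rank of $\Omega$.

**Theorem 1.4.** *Let $\Omega$ be symmetric and non-negative, and let $\hat\Omega$ have rank at most $K$. The algorithm of Section 1.3 returns a DCMM matrix with at most $2Ks^{9s+1}$ communities. With the expectation taken over the algorithm's randomness,*
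$$E\|\tilde\Omega-\Omega\|_F^2\le C\big(\|\hat\Omega-\Omega\|_F^2+K\|\Omega\|^2/s\big).$$

Suppose $\Omega$ has rank at most $K$ and $\hat\Omega$ is the best rank-$K$ approximation of $A$. Then $\hat\Omega-\Omega$ has rank at most $2K$ and spectral norm at most $2\|A-\Omega\|$. Hence, given $A$,
$$\frac{E\|\tilde\Omega-\Omega\|_F^2}{\|\Omega\|_F^2}\le C\kappa^2\Big(\frac{\|A-\Omega\|^2}{\|\Omega\|^2}+\frac1s\Big).$$
For bounded $\kappa$ and $\|A-\Omega\|=o(\|\Omega\|)$, any fixed accuracy is therefore reached with $O(K)$ communities.

An elementary example shows that these results depend on mixing.

**Proposition 1.1.** *Let $K$ be even and let $\kappa^2\le K/2$ be a positive integer. There is an $\Omega$ of rank at most $K$ with $\kappa(\Omega)=\kappa$ such that every DCBM with relative error at most $1/4$ has at least $\frac34(cK/\kappa^2)^{\kappa^2/8}$ communities.*

Taking $\kappa^2$ to be a small multiple of $K$ shows that a DCBM can require $\exp(cK)$ communities.

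**Remark.** The class (1.1) is invariant under $\tilde\Omega\mapsto D\tilde\Omega D$ for positive diagonal $D$. So the upper bounds also hold for the loss $\|D(\tilde\Omega-\Omega)D\|_F$, with $\kappa$ computed from $D\Omega D$. Normalizing by degrees in this way keeps hubs from dominating either quantity.

### 1.5. Summary

Among well-conditioned networks, assuming a DCMM costs only a constant factor in dimension compared with assuming low rank. Without conditioning, the cost is exponential in $\sqrt K$. Clustering the directions of the rows gives the bound $(C/\eta)^K$, and we know of no earlier general bound that is subexponential in $K$.

### 1.6. Content and notations

Section 2 proves Theorem 1.2, and Section 3 proves Theorems 1.3–1.4. Section 4 discusses related work. Section 5 contains the remaining proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Logarithms are natural. A *rectangle* is the product of a set of rows and a set of columns, and $\Omega_R$ is the submatrix on the rectangle $R$.

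## 2. Proof of Theorem 1.2

Part (a) combines Theorem 1.1 with a counting lemma. For part (b), we first confine most of $\Omega$ to disjoint rectangles of small total measure, and then partition each of them. The three lemmas below are proved in Section 5.

### 2.1. Tree partitions

A *cut* divides a rectangle in two by dividing either its rows or its columns. A *tree partition* of a rectangle $R_0$ is the result of successive cuts. Given a measure $\mu$ on pairs $(i,j)$, the entropy of such a partition $\mathcal P$ is
$$\mathrm{Ent}(\mathcal P)=\sum_{R\in\mathcal P}w_R\log(1/w_R),\qquad w_R=\mu(R)/\mu(R_0).$$
Cutting off a fraction $u$ of the measure of $R$ raises the entropy by $w_Rh(u)$.

**Lemma 2.1.** *Let some rectangles be called good. Suppose every rectangle of positive measure has a tree partition of entropy at most $H$ whose pieces of positive measure are good. Then for each integer $\ell\ge1$, there are at most $(5e^{2H})^\ell$ disjoint good rectangles that cover all but a fraction $2^{-\ell}$ of $\mu$.*

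Call $m$ a *unit kernel* if $m(i,j)=d_i'e_j\ge0$ for vectors with $\|d_i\|,\|e_j\|\le1$.

**Lemma 2.2.** *Let $m$ be a unit kernel, let $E$ be expectation under a product of strictly positive PMFs, and let $\epsilon,\delta\in(0,1/2]$. There is a non-negative $\tilde m$ with*
$$E(m-\tilde m)^2\le C(\epsilon Em+\delta),\qquad \mathrm{rank}_+(\tilde m)\le\exp\Big(C\big[\epsilon^{-1}+\log^2(1/\delta)\big]\log(1/\delta)\Big).$$

### 2.2. Localization

**Lemma 2.3.** *Let $\Omega$ be non-negative with rank at most $K$, with $\|\Omega\|=1$, and with no zero row or column. Put $F=\|\Omega\|_F$ and $\kappa=\sqrt K/F$. Fix $\zeta\in(0,1/2]$, and let $\epsilon=\zeta/\kappa$ and $\gamma=\epsilon^2/(16\kappa)$.*

*There are positive $\alpha_i,\beta_j$ for which $m(i,j)=\Omega(i,j)/(\alpha_i\beta_j)$ is a unit kernel and the measure $\mu(i,j)=\alpha_i^2\beta_j^2$ has the following properties.*

- *$\sum_{i,j}\mu(i,j)m(i,j)\le7\kappa F^2$.*
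- *There are at most $K\exp\big(C\epsilon^{-1}\log(1/\zeta)\log(1/\gamma)\big)$ disjoint rectangles whose union $\mathcal U$ satisfies*
$$\mu(\mathcal U)\le9\gamma^{-4}F^2,\qquad\sum_{(i,j)\notin\mathcal U}\Omega(i,j)^2\le9\zeta F^2.$$

### 2.3. Proof of the theorem

By (1.3), we only need to construct $B$ with small $\mathrm{rank}_+$.

*Part (a).* Let $\epsilon=\eta^2/500$ and $\mu(R)=\|\Omega_R\|_F^2$. Call $R$ good if
$$\sum_{k\ge3}\sigma_k^2(\Omega_R)\le450\,\epsilon\,\mu(R).$$
For a rectangle $R_0$ with $\mu(R_0)>0$, choose a tree partition that minimizes
$$\sum_{R\in\mathcal P}\|\Omega_R\|_F\|\Omega_R\|_*+\epsilon\,\mu(R_0)\,\mathrm{Ent}(\mathcal P). \tag{2.1}$$
The trivial partition has value at most $\sqrt K\mu(R_0)$. So the minimizer has entropy at most $\sqrt K/\epsilon$.

Take a piece $R$ of positive measure and discard its zero rows and columns. Let $p,q$ be the marginals of $\mu$ conditioned on $R$. The rows in a set $S$ have Frobenius norm $\sqrt{p(S)}\|\Omega_R\|_F$. Since no further cut lowers (2.1), the triple $(\Omega_R,p,q)$ is $\epsilon\|\Omega_R\|_F$-stable. By Theorem 1.1, $R$ is good.

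Now apply Lemma 2.1 with $H=\sqrt K/\epsilon$ and $\ell=\lceil\log_2(1/\epsilon)\rceil$, and set $B=0$ outside the resulting rectangles.

In each of these rectangles, project the rows onto the plane of the two leading right singular vectors. Among $\lceil2/\sqrt\epsilon\rceil$ equally spaced lines in this plane, one is within angle $\sqrt\epsilon$ of each projected row. Group the rows by their nearest line, and let $B$ on each group be a non-negative best rank-one approximation. The squared error on $R$ is at most $451\epsilon\mu(R)$. Therefore
$$\|B-\Omega\|_F^2\le452\,\epsilon\|\Omega\|_F^2<\eta^2\|\Omega\|_F^2,\qquad \mathrm{rank}_+(B)\le\lceil2/\sqrt\epsilon\rceil\,(5e^{2\sqrt K/\epsilon})^\ell .$$
This proves (a).

*Part (b).* Remove zero rows and columns, scale so that $\|\Omega\|=1$, and apply Lemma 2.3. On each of its rectangles, apply Lemma 2.2 with the conditional law of $\mu$, the same $\epsilon$, and $\delta=\zeta\gamma^4$. Put $B(i,j)=\alpha_i\beta_j\tilde m(i,j)$ on $\mathcal U$ and $B=0$ elsewhere. The rectangles are disjoint, so
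$$\|B-\Omega\|_F^2\le9\zeta F^2+C\big(7\epsilon\kappa F^2+9\delta\gamma^{-4}F^2\big)\le C\zeta F^2.$$
Both $\log(1/\gamma)$ and $\log(1/\delta)$ are at most $C\log(\kappa/\zeta)$. Multiplying the counts in the two lemmas gives
$$\mathrm{rank}_+(B)\le K\exp\big(C(\kappa/\zeta)\log(1/\zeta)\log(\kappa/\zeta)\big).$$
Taking $\zeta=c\eta^2$ proves (b). ∎

## 3. Proof of Theorems 1.3–1.4

### 3.1. Proof of Theorem 1.3

If $\kappa<96$, let $\Omega$ consist of $K$ equal diagonal blocks of ones. Then $\kappa(\Omega)=1$, and any approximation with relative error $0.01$ has rank at least $K/2$. So assume $\kappa\ge96$, and put $d=\lfloor\kappa/2\rfloor\ge48$.

Let $x,y$ be independent $N(0,I_d)$ vectors and let $z=x'y/\sqrt d$. Define the kernels
$$f=(z+\sqrt3)^2,\qquad\psi=\tfrac78-(z-\tfrac{\sqrt3}2)^2.$$
The kernel $f$ is non-negative and positive semi-definite, with rank at most $K_0=\binom{d+2}2\le d^2$. Since $Ez=Ez^3=0$, $Ez^2=1$ and $Ez^4=3+6/d$,
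$$E[\psi f]=\tfrac12-\tfrac6d\ge\tfrac38,\qquad\|f\|_{L^2}\le5.5,\qquad\|\psi\|_{L^2}\le2.5. \tag{3.1}$$

We claim that all non-negative $u,v\in L^2$ satisfy
$$E[\psi\,u(x)v(y)]\le e^{-d/1024}\|u\|_{L^2}\|v\|_{L^2}. \tag{3.2}$$
Assume both norms equal 1. Since $\psi\le1$, the claim is clear if $Eu\cdot Ev\le e^{-d/1024}$.

Otherwise, consider the two laws with densities $u/Eu$ and $v/Ev$ relative to $N(0,I_d)$. Let $\Sigma_1,\Sigma_2$ be their covariances and $D_1,D_2$ their divergences from $N(0,I_d)$. By Jensen's inequality,
$$D_1+D_2\le-2\log(Eu\cdot Ev)\le d/512.$$
Put $a_k=(\det\Sigma_k)^{1/d}$. Gaussian laws maximize entropy for a given covariance, so
$$D_k\ge\tfrac12(\mathrm{tr}\,\Sigma_k-d-\log\det\Sigma_k)\ge\tfrac d2(a_k-1-\log a_k)\ge\tfrac d4(1-a_k)_+^2 .$$
Under the product of the two laws, it follows that
$$\mathrm{Var}(z)\ge\mathrm{tr}(\Sigma_1\Sigma_2)/d\ge a_1a_2\ge1-2\sqrt{D_1/d}-2\sqrt{D_2/d}\ge\tfrac78 .$$
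So $\psi$ has non-positive mean under this product law, and (3.2) holds.

Next we discretize. Divide $\mathbb R^d$ into finitely many cells of equal Gaussian measure, and let $f_0$ be the average of $f$ over products of cells. For a fine enough division, $\|f-f_0\|_{L^2}\le0.01$, and so $E[\psi f_0]\ge0.35$. Averaging preserves non-negativity, positive semi-definiteness, and the bounds on the rank and the norm.

Let $\Omega$ be block diagonal with $r=\lfloor K/K_0\rfloor\ge1$ copies of $f_0$. Its rank is at most $K$, and
$$\kappa(\Omega)^2\le K/r\le2d^2\le\kappa^2.$$

View matrices as step functions on $r$ copies of Gaussian space, each of mass one. The $L^2$ norm is then proportional to the Frobenius norm. Let $\Psi$ equal $\psi$ on the diagonal blocks and zero elsewhere. Suppose $B=\sum_{k\le N}u_kv_k'$, with $u_k,v_k\ge0$, has relative error at most $0.01$. By (3.1),
$$\langle\Psi,B\rangle\ge(0.35-0.01\cdot2.5\cdot5.5)\,r\ge r/5,\qquad\|B\|_{L^2}\le6\sqrt r.$$
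The terms of $B$ are non-negative, so $\sum_k\|u_k\|_{L^2}^2\|v_k\|_{L^2}^2\le\|B\|_{L^2}^2$. Apply (3.2) in each block, and use Cauchy–Schwarz first over blocks and then over $k$:
$$r/5\le e^{-d/1024}\sum_k\|u_k\|_{L^2}\|v_k\|_{L^2}\le6e^{-d/1024}\sqrt{Nr}.$$
Thus $N\ge Ke^{d/512}/(1800d^2)\ge cKe^{c\kappa}$. ∎

### 3.2. Proof of Theorem 1.4

There are at most $Ks\cdot s^{9s}$ terms in (1.6), which gives the number of communities. Put
$$\Delta=\|\hat\Omega-\Omega\|_F,\qquad\mathcal E=\Delta^2+K\|\Omega\|^2/s.$$
By the Eckart–Young theorem, $\|\Omega\|_F^2\le K\|\Omega\|^2+\Delta^2\le s\mathcal E$.

*Weights.* Compare $w_i$ with the feasible vector $w(t)=\Omega(i,z_t)/(s\beta_{z_t})$. The sum $\sum_tw(t)g_t$ has mean $\sum_j\Omega(i,j)v_j$, and $\|w\|_1$ has mean $(\Omega\beta)(i)$. Each has total variance at most $\sum_j\Omega(i,j)^2/s$. Since $\|\beta\|^2=K$,
$$E\sum_iJ_i(w_i)\le\Delta^2+K\|\Omega\|^2/s+2\|\Omega\|_F^2/s\le3\mathcal E.$$
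Let $G(i,j)=(\rho_i/s)\sum_\ell g_{t_{i\ell}}'v_j$. Sampling the indices $t_{i\ell}$ adds variance at most $\rho_i^2/s$ to row $i$, which is the penalty in (1.5). Hence
$$E\|G-\hat\Omega\|_F^2\le3\mathcal E,\qquad E\|\rho\|^2\le3s\mathcal E. \tag{3.3}$$

*Thresholding.* Define
$$B_0(i,j)=\rho_i\beta_j\Big(\frac1s\sum_{\ell:\,t_{i\ell}\in L_j}g_{t_{i\ell}}'y_j-\frac1s\Big)_+.$$
Each omitted inner product is smaller than $1/s$ in absolute value. So, entrywise, $(G-2\rho\beta'/s)_+\le B_0\le G_+$. As $\Omega$ is non-negative, this implies
$$|B_0-\Omega|\le|G-\Omega|+\min\{\Omega,\,2\rho\beta'/s\}.$$
The last term has squared Frobenius norm at most
$$2\rho'\Omega\beta/s\le(\|\rho\|^2+K\|\Omega\|^2)/s.$$
By (3.3), $E\|B_0-\Omega\|_F^2\le C\mathcal E$.

*Columns that are not retained.* Since $E(g_t'y_j)^2\le1/K$, we have $E|L_j|\le s^3$. So each column is dropped with probability at most $1/s$. The expected squared error on dropped columns is at most $\|\Omega\|_F^2/s\le\mathcal E$.

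*Colors.* Let $j$ be retained. If no $t_{i\ell}$ lies in $L_j$, then $B(i,j)=B_0(i,j)=0$. Otherwise the two entries agree unless some $t_{i\ell}$ shares its color with a different element of $L_j$. This has probability at most $s\cdot s^4/s^9=s^{-4}$, and both entries lie in $[0,\rho_i\beta_j]$.

For each $t$,
$$\sum_{j:\,t\in L_j}\beta_j^2\le s^2\sum_j(g_t'v_j)^2=s^2.$$
Hence the expected squared distance between $B$ and $B_0$ on retained columns is at most $s^{-4}s^3E\|\rho\|^2\le3\mathcal E$. Combining these bounds with (1.3) proves the theorem. ∎

## 4. Discussion

The closest results to Theorem 1.2(a) concern the log-rank conjecture. Lovett [17] showed that a 0/1 matrix of rank $K$ can be partitioned into $\exp(O(\sqrt K\log K))$ constant rectangles, and Sudakov and Tomon [21] removed the logarithm. These arguments find a large constant submatrix and then lower the rank, following [18]. Large constant submatrices also exist when the entries are small integers [12].

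For real entries, [11] rules out any exact statement, and we lower the nuclear norm instead of the rank. The reweighting in Section 5.1 is a variational form of the density decrement in [21]. A different reweighting at the scale $\sqrt K$ appears in [5], and decompositions controlled by entropy appear in [4].

Lower bounds exponential in the square root of the rank are known for entrywise approximation [7]. Theorem 1.3 concerns the weaker Frobenius norm and covers every condition number. Its proof adapts two known ideas: inner products fluctuate on large rectangles [8, 22], and a non-negative nuclear norm bounds the non-negative rank from below [10].

Our algorithm uses leverage score sampling [9], Maurey's sampling argument [19] and color coding [2]. The polynomial-time guarantees for growing $K$ in [3] assume separability, which is the analogue of the pure node condition in [14]. Theorem 1.4 needs no such condition, and no prior on the memberships as in [1]. In exchange, it uses more communities.

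Our results are about approximation. They do not say that the communities are identifiable, assortative, or equipped with pure nodes. The constants are also too large to guide practice at moderate $K$.

Three questions remain open. We do not know whether the factor $\log\kappa$ in Theorem 1.2(b) is needed. The algorithm attains an exponent of order $\kappa^2\log\kappa$, which is larger than the existence bound. Finally, it would be interesting to know whether the linear bound holds in spectral norm.

## 5. Appendix

### 5.1. Proof of Theorem 1.1

Assume $M\ne0$, and let $M=U\Lambda V'$ be a thin singular value decomposition. For PMFs $\tilde p$ and $\tilde q$, put
$$X(\tilde p)=\mathrm{diag}\big(\sqrt{\tilde p/p}\big)\,U\Lambda^{1/2},\qquad Y(\tilde q)=\mathrm{diag}\big(\sqrt{\tilde q/q}\big)\,V\Lambda^{1/2}.$$
Define
$$b(\tilde p)=\min_{O'O=I}\|X(\tilde p)-O\Lambda^{1/2}\|_F^2=\|X(\tilde p)\|_F^2+\mathrm{tr}\,\Lambda-2\|X(\tilde p)\Lambda^{1/2}\|_*,$$
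and define $b(\tilde q)$ from $Y(\tilde q)$ in the same way. The function $b$ is non-negative. It is also convex, because $X'X$ is linear in $\tilde p$ and
$$\|X\Lambda^{1/2}\|_*=\mathrm{tr}\,(\Lambda^{1/2}X'X\Lambda^{1/2})^{1/2}$$
is concave in $X'X$.

*Step 1: stability bounds $b$.* Let $p_S$ be $p$ conditioned on $S$. We have $\|X(p)\|_F^2=\mathrm{tr}\,\Lambda$ and $\|X(p_S)\Lambda^{1/2}\|_*=\|M_S\|_*/\sqrt{p(S)}$. Therefore
$$p(S)b(p_S)+p(S^c)b(p_{S^c})=2\Big(\|M\|_*-\sqrt{p(S)}\|M_S\|_*-\sqrt{p(S^c)}\|M_{S^c}\|_*\Big). \tag{5.1}$$
Since $h(u)\le u\log(e/u)$, stability gives $b(p_S)\le2\epsilon\log(e/p(S))$.

For a general $\tilde p$, let $f=\tilde p/p$ and $u_t=p(f>t)$. Then $\tilde p=\int_0^\infty u_t\,p_{\{f>t\}}\,dt$ and $\int_0^\infty u_t\,dt=1$. Use convexity, followed by the inequality $u\log(e/u)\le u\log(1/v)+v$ with $v=(1+t)^{-2}$:
$$b(\tilde p)\le2\epsilon\int_0^\infty u_t\log(e/u_t)\,dt\le2\epsilon\big(1+2E_p[f\log(1+f)]\big).$$
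Now $f\log(1+f)\le f\log f+1$, and the same argument applies to the columns. So
$$b(\tilde p)+b(\tilde q)\le\epsilon\big(4D(\tilde p\|p)+4D(\tilde q\|q)+12\big). \tag{5.2}$$

*Step 2: a reweighting with small singular values.* Put $m(i,j)=M(i,j)/\sqrt{p_iq_j}$. For $\tau>0$, let
$$\varphi(\tau)=\min_{\tilde p,\tilde q}\Big\{\sum_{i,j}\tilde p_i\tilde q_jm(i,j)+\tau\big[D(\tilde p\|p)+D(\tilde q\|q)\big]\Big\}.$$
Taking $(\tilde p,\tilde q)=(p,q)$ gives $\varphi\le\sigma_1$. Also $\varphi\ge0$, and this is the only use of the non-negativity of $M$.

Fix a minimizer $(\tilde p,\tilde q)$, and let $D_\tau$ be the sum of its two divergences. Using the same pair at $\tau/2$ shows
$$\tau D_\tau\le2[\varphi(\tau)-\varphi(\tau/2)]. \tag{5.3}$$

The minimizer has full support, since $u\log u$ has slope $-\infty$ at zero. Perturb it to $\tilde p(1+tf)$ and $\tilde q(1-tg)$, where now $f,g$ are any functions with $E_{\tilde p}f=E_{\tilde q}g=0$. The second derivative at $t=0$ is non-negative, which means
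$$2\sum_{i,j}\tilde p_i\tilde q_jf(i)g(j)m(i,j)\le\tau\big(E_{\tilde p}f^2+E_{\tilde q}g^2\big).$$
The matrix $X(\tilde p)Y(\tilde q)'$ has entries $\sqrt{\tilde p_i\tilde q_j}\,m(i,j)$. So it has norm at most $\tau$ once $\sqrt{\tilde p}$ is projected out on the left and $\sqrt{\tilde q}$ on the right. These projections change it by a matrix of rank at most two. Hence
$$\sigma_3\big(X(\tilde p)Y(\tilde q)'\big)\le\tau. \tag{5.4}$$

*Step 3: such a reweighting makes $b$ large.* Let $O_1,O_2$ attain the minima defining $b(\tilde p)$ and $b(\tilde q)$. Put
$$G_1=O_1'X(\tilde p),\quad G_2=O_2'Y(\tilde q),\quad W=\tfrac12(G_1+G_2),\quad Z=\tfrac12(G_1-G_2).$$
By (5.4), $\sigma_3(G_1G_2')\le\tau$. Thus, on a subspace of codimension at most two,
$$\|W'v\|^2-\|Z'v\|^2=v'G_1G_2'v\le\tau\|v\|^2.$$
The Courant–Fischer theorem gives $\sigma_{k+2}(W)\le\sqrt\tau+\sigma_k(Z)$. Mirsky's inequality gives $\sum_k(\sigma_k(W)-\sqrt{\sigma_k})^2\le\|W-\Lambda^{1/2}\|_F^2$. Combining these with the parallelogram law,
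$$\begin{aligned}\sum_{k\ge3}(\sqrt{\sigma_k}-\sqrt\tau)_+^2&\le2\|W-\Lambda^{1/2}\|_F^2+2\|Z\|_F^2\\&=\|G_1-\Lambda^{1/2}\|_F^2+\|G_2-\Lambda^{1/2}\|_F^2\\&\le b(\tilde p)+b(\tilde q).\end{aligned}$$
By (5.2),
$$\sum_{k\ge3}(\sqrt{\sigma_k}-\sqrt\tau)_+^2\le\epsilon(4D_\tau+12). \tag{5.5}$$

*Step 4: summing over scales.* Multiply (5.5) by $\tau$, and sum over $\tau=2^{-\ell}\sigma_1$ with $\ell\ge2$. Here $\sum\tau=\sigma_1/2$, and (5.3) telescopes to $\sum\tau D_\tau\le2\sigma_1$. So the right side is at most $14\epsilon\sigma_1$.

For each positive $\sigma_k$ with $k\ge3$, one value of $\tau$ lies in $(\sigma_k/8,\sigma_k/4]$. It contributes at least $\sigma_k^2/32$ to the left side. Therefore $\sum_{k\ge3}\sigma_k^2\le448\,\epsilon\sigma_1$. ∎

### 5.2. Proof of Lemma 2.1

Take the assumed partition of the full rectangle, and keep the pieces of relative measure at least $e^{-2H}$. They are good, and there are at most $e^{2H}$ of them. By Markov's inequality, they cover at least half of the measure.

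In the binary tree of cuts, call a node *branching* if both of its children contain kept pieces. There are fewer branching nodes than kept pieces. For each kept piece or branching node $R$, let $R^+$ be the child containing $R$ of its nearest branching proper ancestor. If there is no such ancestor, let $R^+$ be the root.

The uncovered set is the disjoint union of the sets $R^+\setminus R$, and each of these splits into at most two rectangles. So we have a partition into at most $5e^{2H}$ rectangles, including the kept pieces. Repeat the construction inside each uncovered rectangle of positive measure, for $\ell$ rounds in all. ∎

### 5.3. Proof of Lemma 2.2

For a rectangle $R$ with conditional marginals $p,q$, let $M^R$ have entries $\sqrt{p_iq_j}\,m(i,j)$. Since $m$ is a unit kernel, $0\le m\le1$ and $\|M^R\|_*\le1$. Put
$$a(R)=\delta+E[m\mid R],\qquad L=4\log(e/\delta^2).$$
For any rectangle $R_0$, choose a tree partition that minimizes
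$$\epsilon^{-1}\sum_Rw_R\|M^R\|_*+L\sum_Rw_R\log a(R)+\mathrm{Ent}(\mathcal P). \tag{5.6}$$
Comparison with the trivial partition shows that its entropy is at most $H=\epsilon^{-1}+L\log(2/\delta)$.

Consider cutting a piece $R$ along a set $S$ of rows. The first term of (5.6) does not increase, by (5.1). Neither does the second, by Jensen's inequality. By minimality, each of them therefore decreases by at most $w_Rh(p(S))$. The same holds for columns. For the first term, this says that $(M^R,p,q)$ is $\epsilon$-stable.

For the second term, let $S$ consist of the rows whose mean in $R$ exceeds $2a(R)$. This is a proper subset of the rows. If it is nonempty, let $u_1>2$ and $u_2$ be the values of $a/a(R)$ on the two new pieces. Their weighted mean is 1, so the second term decreases by
$$w_RL\big[p(S)(u_1-1-\log u_1)+p(S^c)(u_2-1-\log u_2)\big]\ge w_RL\,p(S)/4.$$
Hence $L/4\le\log(e/p(S))$, that is, $p(S)\le\delta^2$. The same bound holds for the columns of mean above $2a(R)$.

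These exceptional rows and columns contribute at most $2\delta$ to $\|M^R\|$. By Schur's test, the rest has norm at most $2a(R)$. So $\|M^R\|\le4a(R)$, and Theorem 1.1 gives
$$\sum_{k\ge3}\sigma_k^2(M^R)\le1800\,\epsilon\,a(R). \tag{5.7}$$

Call $R$ good if (5.7) holds. Apply Lemma 2.1 with $\ell=\lceil\log_2(1/\delta)\rceil$, and set $\tilde m=0$ on the uncovered set. This costs at most $\delta$ in mean squared error.

On each good rectangle, project the functions $m(i,\cdot)\in L^2(q)$ onto the two leading right singular functions. The mean squared error is the left side of (5.7), and the projections lie in a unit disc. Round them to a $\sqrt\delta$-net with at most $C/\delta$ points, and take positive parts. The result has $\mathrm{rank}_+\le C/\delta$ and conditional mean squared error at most $1800\epsilon a(R)+\delta$. Summing over the rectangles proves the lemma. ∎

### 5.4. Proof of Lemma 2.3

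We use the following case of the theorem of Batson, Spielman and Srivastava [6]. If $\sum_jv_jv_j'=I_r$, then there are weights $c_j\ge0$, at most $4r$ of them nonzero, with
$$I_r\preceq\sum_jc_jv_jv_j'\preceq9I_r.$$

*A factorization.* Apply this to the rows $v_j'$ of the matrix $V$ of right singular vectors of $\Omega$. Let $W$ have rows $\sqrt{c_z}\,v_z'$, where $z$ ranges over the at most $4K$ selected indices. Put
$$X=\Omega VW',\qquad Y=V(W'W)^{-1}W'.$$
Then $\Omega=XY'$. Column $z$ of $X$ is $\sqrt{c_z}$ times column $z$ of $\Omega$, so $X\ge0$. Moreover,
$$\|X\|\le3,\qquad\|X\|_F\le3F,\qquad\|Y\|\le1,\qquad\|Y\|_F^2\le K.$$
Write $X_i$ and $Y_j$ for the rows, and define
$$\alpha_i^2=\|X_i\|^2+\|X_i\|_1^2/\kappa^2,\qquad\beta_j=\|Y_j\|,\qquad d_i=X_i/\alpha_i,\qquad e_j=Y_j/\beta_j.$$
Then $m(i,j)=d_i'e_j$ is a unit kernel, with $d_i\ge0$ and $\|d_i\|_1\le\kappa$.

Since $X\ge0$, we have $\sum_i\|X_i\|_1^2=\|X\mathbf 1\|^2\le36K$, and so $\|\alpha\|^2\le45F^2$. This proves the first claim:
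$$\sum_{i,j}\mu(i,j)m(i,j)=\alpha'\Omega\beta\le\sqrt{45K}\,F\le7\kappa F^2.$$

*Short lists.* Let
$$S_i=\{z:d_i(z)\ge\gamma\},\qquad T_j=\{z:e_j(z)\ge\epsilon/(4\kappa)\}.$$
Both thresholds are at least $\gamma$, so each list has at most $\gamma^{-2}$ elements. Also,
$$\mu\{(i,j):S_i\cap T_j\ne\emptyset\}\le\gamma^{-4}\sum_z\Big(\sum_iX_i(z)^2\Big)\Big(\sum_jY_j(z)^2\Big)\le9\gamma^{-4}F^2. \tag{5.8}$$
The indices outside $T_j$ contribute at most $\|d_i\|_1\,\epsilon/(4\kappa)\le\epsilon/4$ to $d_i'e_j$. Those in $T_j\setminus S_i$ contribute at most $\gamma\cdot4\kappa/\epsilon=\epsilon/4$. Hence
$$m(i,j)\ge\epsilon\quad\Longrightarrow\quad\sum_{z\in S_i\cap T_j}\big[d_i(z)^2+e_j(z)^2\big]\ge\epsilon. \tag{5.9}$$

*The rectangles.* Let $\ell=\lceil\epsilon^{-1}\log(1/\zeta)\rceil$ and $Q=\lceil2\gamma^{-4}/\zeta\rceil$. Give every $z$ an independent uniform color in $\{1,\dots,Q\}$. Each row $i$ makes $\ell$ independent draws, obtaining $z$ with probability $d_i(z)^2$ and nothing with the remaining probability. Each column $j$ does the same with $e_j(z)^2$. Then partition in three stages.

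1. Group the rows by the set of colors they drew, and group the columns in the same way. This gives at most $(Q+1)^{2\ell}$ rectangles. In each, let $\mathcal C$ be the union of the two color sets.
2. Within each rectangle, group the rows by the set of colors in $\mathcal C$ that occur in $S_i$. Group the columns by the set of colors in $\mathcal C$ that occur in $T_j$. This multiplies the count by at most $16^\ell$. Discard a rectangle if its two sets are disjoint. Otherwise select their smallest common color.
3. Label each row by the first element of $S_i$ with the selected color, and each column by the first such element of $T_j$. For each $z$, keep the rectangle of rows and columns labeled $z$.

The kept rectangles are disjoint, and there are at most $4K\cdot16^\ell(Q+1)^{2\ell}$ of them, as required. Every pair in their union $\mathcal U$ has $S_i\cap T_j\ne\emptyset$, so (5.8) bounds $\mu(\mathcal U)$.

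A pair $(i,j)$ lies in $\mathcal U$ whenever two events occur: some draw of $i$ or $j$ falls in $S_i\cap T_j$, and the colors on $S_i\cup T_j$ are distinct. If $m(i,j)\ge\epsilon$, the first event fails with probability at most $e^{-\ell\epsilon}\le\zeta$, by (5.9). The second fails with probability at most $2\gamma^{-4}/Q\le\zeta$.

The pairs with $m(i,j)<\epsilon$ contribute at most $7\epsilon\kappa F^2=7\zeta F^2$ to $\|\Omega\|_F^2$, by the first claim. So the expectation of $\sum_{(i,j)\notin\mathcal U}\Omega(i,j)^2$ is at most $9\zeta F^2$, and some realization meets this bound. ∎

### 5.5. Proof of Proposition 1.1

Write $k=K/2$ and $r=\kappa^2$. Let $M$ be the incidence matrix whose $n_1$ rows are the $r$-element subsets of $\{1,\dots,k\}$, and let
$$\Omega=\begin{pmatrix}0&M\\M'&0\end{pmatrix}.$$
Then $\|\Omega\|^2=n_1r^2/k$ and $\|\Omega\|_F^2=2n_1r$, so $\kappa(\Omega)^2=r$. We may assume $9r\le k$, since otherwise the bound is trivial for small $c$.

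In a DCBM with $N$ communities, each row of the upper right block is a multiple of one of $N$ non-negative unit vectors. If the relative error is at most $1/4$, then at least three quarters of the rows of $M$ have squared error at most $r/2$. Each such subset $x$ satisfies $\sum_{j\in x}g(j)\ge\sqrt{r/2}$ for one of these unit vectors $g$.

The set $T=\{j:g(j)>1/(3\sqrt r)\}$ has at most $9r$ elements, and
$$\sum_{j\in x}g(j)\le\sqrt{|x\cap T|}+\sqrt r/3.$$
So $|x\cap T|\ge r/8$. For a given $g$, the fraction of subsets with this property is at most $2^r(9r/k)^{r/8}$. Therefore $N\ge\frac34\big(K/(4608r)\big)^{r/8}$. ∎
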